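# A Short Proof of Relative Completeness for Unrealizability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrealizability logic, due to Kim, D'Antoni, and Reps, derives Hoare triples about all programs of a regular tree grammar at once. The known proof of its relative completeness rests on rule-by-rule calculations meant to show that the rules are sound and precise. We give a one-page proof that needs neither property. It covers loops, mutual recursion, and finite or countably infinite sets of examples. As in the original, we use the exact loop rule and assertions that include arithmetic, with arrays if there are infinitely many examples. Conditional expressions, which have no printed rule, are treated like the other operators.

We also show that the printed rules are unsound, and prove soundness under three restrictions. The same proofs show that a variant with a divergence flag is sound and relatively complete for every grammar.

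## 1 Introduction

A program-synthesis problem is *unrealizable* when no program in its search space meets its specification. The search space is usually given by a grammar, so a proof of unrealizability must deal with infinitely many programs.

**Example 1.1.** Suppose we want a program that maps 0 to 1 and 1 to 3, from the grammar
$$S\to x:=x+1 \;\mid\; S;S.$$
We run both examples together, using one copy of $x$ for each. The problem is unrealizable exactly when every program of $S$ satisfies
$$\{x_1=0\wedge x_2=1\}\ S\ \{x_1\ne1\vee x_2\ne3\}.$$
The programs of $S$ take an input vector $u$ to the outputs $x$ with $\exists k\ge1.\,\forall i.\ x_i=u_i+k$, so the triple holds.

Unrealizability logic [Kim et al. 2023], which we cite as KDR, is a proof system for such triples. Its main theorem is completeness in the sense of Cook [1978]: given an oracle for true assertions, every valid triple has a derivation. We work with the version of KDR that includes the rule While_Exact.

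Most of KDR's argument shows that the rules for expressions and statements are *precise*. It calculates with sets of extended states to prove soundness, and then reverses the inclusions in those calculations. We replace both passes with one observation:

> The postcondition produced by a rule mentions each operand once. If each operand is described by its input-output relation, a witness for the postcondition supplies one program per operand. These programs assemble into a program that performs the required run.

*Contributions.*

- A short proof of relative completeness, independent of soundness, for all grammars and for finite or infinite vector-states (§4). It assumes arithmetic assertions (§3.2) and uses KDR's rules, with their operator rule extended to conditional expressions (§3.3).
- Counterexamples to soundness of the printed rules (§2), and a soundness proof under restrictions on Weaken, ITE, and While (§4).
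- A variant with a divergence flag that is sound and relatively complete for all grammars (§5).

§6 discusses earlier work, and §7 concludes. Appendix A contains the full proofs.

## 2 Motivating Examples

This section illustrates the idea of the proof and explains why soundness needs restrictions. The rules appear in §3.3.

### 2.1 Challenge 1: Combining Sets of Programs

Write $R_T(u,v)$ for "some program of $T$ takes $u$ to $v$." The rule for $E_1+E_2$ saves the input in ghost variables before it evaluates each operand. We can therefore use $R_{E_1}$ and $R_{E_2}$ as the postconditions of its premises. From precondition $P$, the rule then produces
$$\exists u,w_1,w_2.\ P(u)\wedge R_{E_1}(u,w_1)\wedge R_{E_2}(u,w_2)\wedge v=F_+(u,w_1,w_2),$$
where $F_+$ stores the sum of the two results.

If this formula holds, its two $R$-atoms supply expressions $e_1$ and $e_2$, and $e_1+e_2$ takes $u$ to $v$. So $v$ is reachable from $P$, and it satisfies every valid postcondition. Completeness needs nothing else from the rule.

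### 2.2 Challenge 2: Rules That Prove Too Much

**Example 2.1 (Weaken).** Let $H=\{P\}\,N\,\{Q\}$ be any triple. In context $H$, ApplyHP derives $H$. Weaken may shrink the set of programs, so it gives $\{P\}\,T\,\{Q\}$ for every production $N\to T$. HP now derives $H$ from the empty context.

The printed system is thus complete for a useless reason. Our completeness theorem forbids this use of Weaken.

**Example 2.2 (ITE).** The program
$$\mathsf{if}\ \mathsf t\ \mathsf{then}\ x:=0\ \mathsf{else}\ (\mathsf{while}\ \mathsf t\ \mathsf{do}\ x:=0)$$
always terminates. While_Exact and Weaken give its second branch the postcondition *false*. ITE conjoins the postconditions of both branches, so it gives the whole program an unsatisfiable postcondition.

**Example 2.3 (While).** For $\mathsf{while}\ x<1\ \mathsf{do}\ x:=1$, let $I$ be $x=0$, let $J$ be $b_t=\mathsf t$, and let $K$ be *true*. The two premise triples are derivable, and the side condition holds because $\exists b_t.\,J$ is true. The resulting postcondition is $b_t=\mathsf t\wedge b_t=\mathsf f$, although the loop terminates.

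## 3 Unrealizability Logic

### 3.1 Preliminary Definitions

Programs have the following syntax. We make division total by setting $a/0=0$.
$$\begin{aligned}
S&::=x:=E\mid S;S\mid \mathsf{if}\ B\ \mathsf{then}\ S\ \mathsf{else}\ S\mid\mathsf{while}\ B\ \mathsf{do}\ S\\
E&::=0\mid1\mid x\mid E+E\mid E-E\mid E\cdot E\mid E/E\mid\mathsf{if}\ B\ \mathsf{then}\ E\ \mathsf{else}\ E\\
B&::=\mathsf t\mid\mathsf f\mid\neg B\mid B\wedge B\mid E<E\mid E==E
\end{aligned}$$

A *template* is a well-typed term whose leaves may be nonterminals. A *grammar* has finitely many nonterminals and finitely many productions $N\to T$, where $T$ is a template. The language $L(N)$ is the set of programs generated from $N$. The language $L(T)$ is obtained by replacing each occurrence of a nonterminal in $T$, independently, by a program of its language.

A *state* gives values to finitely many program variables. These include two reserved registers, $e_t$ and $b_t$, which receive the results of integer and Boolean expressions. A program $t$ denotes a partial function $[\![t]\!]$ on states. We call $T$ *total* if every program of $L(T)$ terminates on every state.

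The set $\mathit{vars}(T)$ consists of the registers and the variables occurring in $L(T)$. Programs of $T$ neither read nor write any other variable. We call this the *frame property*.

Fix an index set $D$, either $\{1,\dots,d\}$ or $\mathbb N$. A *vector-state* is a $D$-indexed family of states. A program acts on it componentwise, and the result is defined when every component terminates. The semantics satisfies
$$\begin{aligned}
[\![f(t_1,\dots,t_k)]\!](u)&=F_f\big(u,[\![t_1]\!](u),\dots,[\![t_k]\!](u)\big)&&(1)\\
[\![g(t_1)]\!](u)&=F_g\big([\![t_1]\!](u)\big)&&(2)\\
[\![t_1;t_2]\!](u)&=[\![t_2]\!]\big([\![t_1]\!](u)\big)&&(3)\\
[\![\mathsf{if}\ t_0\ \mathsf{then}\ t_1\ \mathsf{else}\ t_2]\!](u)&=\mathrm{mix}\big(w,[\![t_1]\!](w),[\![t_2]\!](w)\big),\quad w=[\![t_0]\!](u).&&(4)
\end{aligned}$$

- In (1), $f$ is an expression constructor other than $\neg$. The function $F_f$ applies $f$ to the operands' results and stores the value in the appropriate register of $u$. Constants and variables are the case $k=0$.
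- In (2), $g$ is either $\neg$ or "$x:=$". Accordingly, $F_g$ negates $b_t$ or copies $e_t$ to $x$.
- Clause (4) concerns conditional statements. Component $i$ of $\mathrm{mix}(w,w_1,w_2)$ is $w_1[i]$ if $b_t$ is true in $w[i]$, and $w_2[i]$ otherwise.

In (1)–(3), each side is defined exactly when the other is. Clause (4) holds whenever its right side is defined.

### 3.2 Assertions and Validity

As in KDR, assertions belong to any language that includes first-order arithmetic, with arrays when $D=\mathbb N$. The language is closed under first-order connectives, quantifiers, and substitution, and has its standard interpretation.

We write $v$ for the tuple of all vectorized program variables. The letters $u,w,z$, possibly subscripted, denote tuples of logical variables of the same shape. Programs do not change logical variables. We abbreviate $P[u/v]$ to $P(u)$.

A triple $\{P\}\,T\,\{Q\}$ is *valid* if, for all values of the logical variables, every terminating run of a program of $L(T)$ from a vector-state satisfying $P$ ends in one satisfying $Q$.

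We use one classical fact: every relation decidable with an oracle for the halting problem, and in particular every recursively enumerable relation, is definable in first-order arithmetic [Rogers 1967, Ch. 14]. Code programs by numbers. Membership in $L(T)$ and the single-state relation $[\![t]\!](r)=r'$ are recursively enumerable. Hence the following are assertions:
$$R_T(u,v)\ :=\ \exists t\in L(T).\ \forall i\in D.\ [\![t]\!](u[i])=v[i],$$
$$\mathrm{sp}(P,T)\ :=\ \exists u.\ P(u)\wedge R_T(u,v)\qquad(u\text{ fresh}).$$
The definition of validity now reads
$$\{P\}\,T\,\{Q\}\text{ is valid}\quad\text{iff}\quad \mathrm{sp}(P,T)\Rightarrow Q.\tag{5}$$

### 3.3 The Rules

Judgments have the form $\Gamma\vdash\{P\}\,T\,\{Q\}$, where the context $\Gamma$ is a set of triples. We omit $\Gamma$ when it is the same throughout a rule. Implications are decided by the oracle.

*Rules for expressions and statements.* Each rule below concludes $\{P\}\,T\,\{C\}$, where $T$ has the corresponding constructor at its root and has operands $T_j$. The ghost tuples $u_j$ and the bound tuples are fresh.

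| Rule | Premises | Postcondition $C$ |
|---|---|---|
| Op | $\{P\wedge u_j=v\}\,T_j\,\{Q_j(u_j,v)\}$ for $1\le j\le k$ | $\exists u,\bar w.\ P(u)\wedge\bigwedge_jQ_j(u,w_j)\wedge v=F_f(u,\bar w)$ |
| Not, Assign | $\{P\}\,T_1\,\{Q\}$ | $\exists w.\ Q(w)\wedge v=F_g(w)$ |
| Seq | $\{P\}\,T_1\,\{P'\}$ and $\{P'\}\,T_2\,\{Q\}$ | $Q$ |
| ITE | $\{P\}\,T_0\,\{P'\}$ and $\{P'\wedge u_j=v\}\,T_j\,\{Q_j(u_j,v)\}$ for $j=1,2$ | $\exists w,w_1,w_2.\ Q_1(w,w_1)\wedge Q_2(w,w_2)\wedge v=\mathrm{mix}(w,w_1,w_2)$ |
| While_Exact | none | $\mathrm{sp}(P,T)$ |

There is also an invariant rule, **While**. From $\{I\}\,B\,\{J\}$, $\{J\wedge u=v\}\,S\,\{K(u,v)\}$, and the side condition
$$J(u)\wedge K(u,w)\wedge v=\mathrm{mix}(u,w,u)\ \Rightarrow\ \exists b_t.\,J,$$
it concludes $\{I\}\ \mathsf{while}\ B\ \mathsf{do}\ S\ \{J\wedge b_t=\mathsf f\}$.

*Structural rules.* In Sub1 and Sub2, $y$ and $z$ are arbitrary matching tuples of variables.

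- **Weaken.** From $\{P\}\,T\,\{Q\}$ infer $\{P'\}\,T'\,\{Q'\}$, if $P'\Rightarrow P$, $Q\Rightarrow Q'$, and $L(T')\subseteq L(T)$.
- **Conj.** From $\{P\}\,T\,\{Q_1\}$ and $\{P\}\,T\,\{Q_2\}$ infer $\{P\}\,T\,\{Q_1\wedge Q_2\}$.
- **GrmDisj.** From $\{P\}\,T_1\,\{Q\}$ and $\{P\}\,T_2\,\{Q\}$ infer $\{P\}\,T_1\cup T_2\,\{Q\}$, where $T_1\cup T_2$ denotes the union of the languages.
- **Inv.** Infer $\{P\}\,T\,\{P\}$, if no variable of $\mathit{vars}(T)$ is free in $P$.
- **Sub1.** From $\{P\}\,T\,\{Q\}$ infer $\{P[y/z]\}\,T\,\{Q[y/z]\}$, if $y$ and $z$ avoid $\mathit{vars}(T)$.
- **Sub2.** From $\{P\}\,T\,\{Q\}$ infer $\{P[y/z]\}\,T\,\{Q\}$, if $z$ avoids $\mathit{vars}(T)$ and the free variables of $Q$.
- **HP.** For $H=\{P\}\,N\,\{Q\}$, infer $\Gamma\vdash H$ if $\Gamma,H\vdash\{P\}\,T\,\{Q\}$ for every production $N\to T$.
- **ApplyHP.** Infer $\Gamma\vdash H$ if $H\in\Gamma$.

*Relation to the printed rules.* Our postconditions are equivalent to KDR's, so by Weaken the change of notation does not affect derivability. Op with $k=0$ gives their five axioms. With $k=2$ it gives Bin, Comp, and And: our $u$ is the common value of their ghost tuples, and $w_j$ is their $v_j'$. In ITE, $w$ is the common ghost value. Their conditional substitutions replace $v$ by $w_1=\mathrm{mix}(w,v,v_1')$ and $w_2=\mathrm{mix}(w,v_2',v)$, and such $v_1',v_2'$ exist exactly when $v=\mathrm{mix}(w,w_1,w_2)$.

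Three conventions should be explicit.

1. Ghost tuples copy all program variables. One may copy logical vector variables too, by regarding them as state components that no program changes.
2. We read the formula in While_Exact with loop guards writing $b_t$, as other guards do. For completeness it matters only that the rule and the semantics agree on this point.
3. KDR's syntax includes conditional expressions, but their figures give no rule for them. We use Op with $k=3$. Grammars without conditional expressions do not need this instance.

## 4 Soundness and Completeness

Call a derivation *safe* if it meets three conditions, one for each example of §2.2.

- **(S1)** Weaken changes the set of programs only in the empty context.
- **(S2)** ITE is applied only to total branches.
- **(S3)** While is applied only when $D$ is finite and the body is total, and with $I$ in place of $\exists b_t.\,J$ in its side condition.

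**Theorem 4.1 (Soundness).** *Every triple that has a safe derivation from the empty context is valid.*

Write $\vdash_0$ for derivability without While, without GrmDisj, and with $T'=T$ in every use of Weaken.

**Theorem 4.2 (Relative Completeness).** *Let $N$ be a nonterminal of any grammar, let $D$ be finite or $\mathbb N$, and let $P,Q$ be assertions as in §3.2. With the rules of §3.3 and an oracle for true assertions, if $\{P\}\,N\,\{Q\}$ is valid, then $\vdash_0\{P\}\,N\,\{Q\}$.*

Our derivation applies ITE only to subterms of productions. It is therefore safe whenever the conditional statements in the productions have total branches. §5 treats the remaining grammars.

### 4.1 Outline of the Completeness Proof

Say that $\Gamma$ *covers* $T$ if $\Gamma\vdash_0\{P\}\,T\,\{Q\}$ for every valid triple about $T$. Fix a tuple $z$, and for each nonterminal put
$$H_N\ :=\ \{v=z\}\ N\ \{R_N(z,v)\}.$$

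**Lemma 4.3.** *If $\Gamma$ covers every nonterminal, then it covers every template.*

This is the argument of §2.1, which applies to all the non-loop constructors at once.

**Lemma 4.4.** *If $\Gamma\vdash_0H_N$, then $\Gamma$ covers $N$.*

This is a fixed five-line derivation whose only nontrivial implication is (5). The theorem then follows by induction on the number of triples $H_N$ missing from the context.

## 5 Dealing with Divergent Branches

ITE fails in Example 2.2 because a divergent branch has no output. Recording divergence in a flag removes the problem.

Add a reserved variable $h$ to $v$ and to every $\mathit{vars}(T)$. Define a total semantics $[\![\cdot]\!]^*$ as follows. For a loop $\ell$ and a single state $r$,
$$[\![\ell]\!]^*(r)=\begin{cases}[\![\ell]\!](r)&\text{if this is defined,}\\ r[h\mapsto1]&\text{otherwise.}\end{cases}$$
For the other constructors, use (1)–(4) as the definition.

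Let $\vdash^*$ be the system of §3.3 without While, subject to (S1), and with the postcondition of While_Exact formed from $[\![\cdot]\!]^*$. Below, $h=0$ means that $h$ is zero in every component.

**Corollary 5.1.** *For every grammar, every nonterminal $N$, and all assertions $P,Q$ as in §3.2 that do not mention $h$,*
$$\{P\}\,N\,\{Q\}\text{ is valid}\quad\text{iff}\quad\vdash^*\{P\wedge h=0\}\ N\ \{h=0\Rightarrow Q\}.$$

Validity here refers to the ordinary semantics. The corollary reuses the completeness proof unchanged, so that proof does not rely on the unsoundness of ITE.

## 6 Related Work

*Unrealizability logic.* The closest proof is KDR's own. We keep its hypotheses $H_N$ and its induction on contexts. The main saving is in Lemma 4.3. Its counterpart in KDR depends on their soundness calculations, which introduce state extension, two projections, and lifted operators for addition and branching. It also depends on a reverse-soundness lemma. We need none of these.

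In Lemma 4.4, we rename the hypothesis where KDR rename the goal. Together with (5), this removes their intermediate appeals to the soundness of Inv and Sub1. We also exhibit the formula $R_N$, whose existence their strongest-triple lemma takes for granted.

*Later logics for sets of programs.* Nagy et al. [2024] report that the first version of KDR was incomplete for loops, and that a corrigendum supplies a noncompositional rule. Their own weakest-precondition logic has a primitive adaptation rule, and they prove it complete for loop-free programs. Kim et al. [2025] obtain complete logics with compositional loop rules from a new semantics for sets of programs. Those theorems concern different proof systems. We know of no earlier report of the examples in §2.2.

*Hoare logic for recursive procedures.* Most general triples, and their adaptation by invariance, conjunction, and substitution, go back to Gorelick [1975]; see Apt [1981]. Lemma 4.4 is a form of that argument. Von Oheimb [1999] handles mutual recursion by induction on the hypotheses not yet assumed. Our depth-indexed soundness argument follows the method of von Oheimb and of Nipkow [2002]. The flag in §5 is a form of the familiar device of treating divergence as a special outcome.

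## 7 Conclusion

Relative completeness of unrealizability logic follows from one definable relation, one argument that assembles programs from witnesses, and the classical treatment of recursion. It does not depend on soundness. Soundness fails for the printed rules but holds for safe derivations, and a divergence flag gives both properties for all grammars.

## A Proofs

### A.1 Completeness

**Proof of Lemma 4.3.** We use induction on the template $T$. Nonterminals are covered by assumption. Otherwise, by (5) and Weaken, it suffices to derive, for each $P$, a triple $\{P\}\,T\,\{C\}$ with $C\Rightarrow\mathrm{sp}(P,T)$. For a loop, While_Exact does this.

In the remaining cases, write $R_j$ for $R_{T_j}$ and apply the rule for the root of $T$ with the choices below. The last column gives the resulting $C$, with its outer existential quantifiers omitted.

| Rule | Choices in the premises | Resulting $C$ |
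|---|---|---|
| Op | $Q_j=R_j(u_j,v)$ | $P(u)\wedge\bigwedge_jR_j(u,w_j)\wedge v=F_f(u,\bar w)$ |
| Not, Assign | $Q=\mathrm{sp}(P,T_1)$ | $P(u)\wedge R_1(u,w)\wedge v=F_g(w)$ |
| Seq | $P'=\mathrm{sp}(P,T_1)$, $\ Q=\mathrm{sp}(P',T_2)$ | $P(u)\wedge R_1(u,w)\wedge R_2(w,v)$ |
| ITE | $P'=\mathrm{sp}(P,T_0)$, $\ Q_j=P'(u_j)\wedge R_j(u_j,v)$ | $P(u)\wedge R_0(u,w)\wedge R_1(w,w_1)\wedge R_2(w,w_2)\wedge v=\mathrm{mix}(w,w_1,w_2)$ |

Every premise is valid. For a premise without a ghost tuple, this is (5). For a premise with one, $u_j$ equals the input and is unchanged by the run. So all premises are derivable by the induction hypothesis.

Suppose $C$ holds, and fix witnesses for its quantifiers. Each operand $T_j$ occurs in exactly one atom $R_j(a,b)$. Choose $t_j\in L(T_j)$ with $[\![t_j]\!](a)=b$, and let $t$ be the root constructor of $T$ applied to these programs. Then $t\in L(T)$. Clauses (1)–(4), one for each row, give $[\![t]\!](u)=v$. Thus $P(u)\wedge R_T(u,v)$ holds, and so does $\mathrm{sp}(P,T)$. ∎

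**Proof of Lemma 4.4.** Let $\{P\}\,N\,\{Q\}$ be valid, and let $u$ be fresh. In context $\Gamma$, derive:

| | Triple | Justification |
|---|---|---|
| 1 | $\{v=u\}\ N\ \{R_N(u,v)\}$ | Sub1 on $H_N$ |
| 2 | $\{P(u)\}\ N\ \{P(u)\}$ | Inv, since $P(u)$ has no free program variable |
| 3 | $\{v=u\wedge P(u)\}\ N\ \{P(u)\wedge R_N(u,v)\}$ | Weaken on lines 1 and 2, then Conj |
| 4 | $\{v=u\wedge P(u)\}\ N\ \{Q\}$ | Weaken, by (5) |
| 5 | $\{P\}\ N\ \{Q\}$ | Sub2 with $[v/u]$, then Weaken to drop $v=v$ |

Sub2 applies because $u$ occurs neither in $Q$ nor in $\mathit{vars}(N)$. ∎

**Proof of Theorem 4.2.** Let $\mathcal H$ be the finite set of all triples $H_N$. We show that every $\Gamma\subseteq\mathcal H$ covers every nonterminal $N$, by induction on the size of $\mathcal H\setminus\Gamma$. By Lemma 4.4, it suffices to show $\Gamma\vdash_0H_N$.

If $H_N\in\Gamma$, use ApplyHP. Otherwise, $\Gamma\cup\{H_N\}$ covers every nonterminal by the induction hypothesis, and hence every template by Lemma 4.3. For each production $N\to T$, the triple $\{v=z\}\,T\,\{R_N(z,v)\}$ is valid because $L(T)\subseteq L(N)$. It is therefore derivable from $\Gamma\cup\{H_N\}$, and HP gives $\Gamma\vdash_0H_N$.

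The theorem is the case $\Gamma=\emptyset$. ∎

### A.2 Soundness

**Proof of Theorem 4.1.** Put $L_0(N)=\emptyset$ and $L_{n+1}(N)=\bigcup_{N\to T}L_n(T)$, where $L_n$ extends to templates and unions as $L$ does. These sets increase with $n$, and their union is $L$. Call a triple *$n$-valid* if it is valid with $L_n$ in place of $L$. Then $n$-validity implies $m$-validity for $m\le n$, and a triple is valid exactly when it is $n$-valid for all $n$.

We prove the following by induction on a safe derivation of $\Gamma\vdash H$:

> For every $n$, if all triples of $\Gamma$ are $n$-valid, then $H$ is $n$-valid.

*Op, Not, Assign, Seq, ITE.* Take a terminating run of a program of $L_n(T)$ from an input satisfying $P$. Its operands belong to the sets $L_n(T_j)$. All intermediate vector-states in the relevant clause (1)–(4) are defined; for ITE this uses (S2). Apply the premises to the runs of the operands, giving each ghost tuple the value of that operand's input. The input and the intermediate vector-states then witness the postcondition $C$.

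*While_Exact.* Its conclusion is valid by (5), and hence $n$-valid.

*While.* Take $b\in L_n(B)$, $s\in L_n(S)$, and an input $\sigma_0$ satisfying $I$ on which the loop terminates. Since $s$ is total, we can define
$$\beta_m=[\![b]\!](\sigma_m),\qquad\sigma_{m+1}=\mathrm{mix}\big(\beta_m,[\![s]\!](\beta_m),\beta_m\big).$$
By the premises and (S3), every $\sigma_m$ satisfies $I$ and every $\beta_m$ satisfies $J$. Each component follows its own run of the loop and stays fixed once its guard has evaluated to false. Since $D$ is finite, some $\beta_m$ is the output of the loop. It satisfies $J\wedge b_t=\mathsf f$.

*Weaken.* The case $T'=T$ is immediate. Otherwise $\Gamma$ is empty by (S1), so the premise is $n$-valid for all $n$. It is therefore valid, and so is the conclusion.

*Conj, GrmDisj, ApplyHP, Inv.* The first three are immediate, and Inv follows from the frame property.

*Sub1, Sub2.* Regard a run as taking a valuation $\sigma$ of all variables to a valuation $\tau$. If $\sigma$ satisfies $P[y/z]$, then $\sigma[z\mapsto\sigma(y)]$ satisfies $P$. By the frame property, the same program takes this valuation to $\tau[z\mapsto\sigma(y)]$, which therefore satisfies $Q$. For Sub1, $\sigma(y)=\tau(y)$, so $\tau$ satisfies $Q[y/z]$. For Sub2, $z$ is not free in $Q$, so $\tau$ satisfies $Q$.

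*HP.* Suppose $\Gamma$ is $n$-valid. The triple $H=\{P\}\,N\,\{Q\}$ is $0$-valid. If it is $m$-valid with $m<n$, then so is every triple of $\Gamma\cup\{H\}$. The premises then make $\{P\}\,T\,\{Q\}$ $m$-valid for each production $N\to T$, which says that $H$ is $(m+1)$-valid. Hence $H$ is $n$-valid.

The theorem is the case $\Gamma=\emptyset$. ∎

### A.3 The Divergence Flag

**Proof of Corollary 5.1.** The value $[\![t]\!]^*(r)$ is computable from $t$ and $r$ with a halting oracle: query the oracle at each outermost loop. Its graph is therefore arithmetically definable, so the starred versions of $R_T$ and $\mathrm{sp}$ are assertions.

Apart from the While case, §A.1 and §A.2 use only this definability, clauses (1)–(4), and the frame property. All three hold for $[\![\cdot]\!]^*$, and (S2) is automatic because that semantics is total. Thus $\vdash^*$ derives exactly those triples about $N$ that are valid for $[\![\cdot]\!]^*$.

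Induction on $t$ shows that $[\![t]\!]^*$ preserves $h=1$. A second induction shows that, for a state $r$ with $h=0$:

- if $[\![t]\!](r)$ is defined, then $[\![t]\!]^*(r)$ equals it and has $h=0$;
- otherwise, $[\![t]\!]^*(r)$ has $h=1$.

So the starred runs on vector-states that begin and end with $h=0$ are exactly the ordinary terminating runs that begin with $h=0$. Hence $\{P\wedge h=0\}\,N\,\{h=0\Rightarrow Q\}$ is valid for $[\![\cdot]\!]^*$ exactly when $\{P\}\,N\,\{Q\}$ is valid for $[\![\cdot]\!]$. ∎
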